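# Initial Sequence Estimators in Markov Chain Monte Carlo: Consistency under Minimal Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic programming systems report effective sample sizes computed from Geyer's initial monotone sequence estimator of the asymptotic variance of a reversible Markov chain. Since 1992, initial sequence estimators have been known not to underestimate the variance in the limit, but their consistency has been an open question. We prove that the initial monotone and initial convex estimators are strongly consistent for every reversible Harris ergodic chain and every square integrable function. No rate of mixing and no higher moment is needed. The same holds for the initial positive estimator once an arbitrarily small fraction of its last lags is dropped. Without trimming, we prove its consistency given slightly more than two moments and a logarithmic tail condition on the autocovariances. The main tool is a strong law for batch means that holds simultaneously over batch sizes, so that the batch size may depend on the data in any way.

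## 1 Introduction

Approximating an expectation by an average along a Markov chain is a basic operation in probabilistic machine learning. Let $(Z_t)$ be an ergodic chain whose kernel $P$ is reversible with respect to a distribution $\pi$. Let $f\in L^2(\pi)$ and $X_t=f(Z_t)$, and let $\gamma_k$ be the stationary lag-$k$ autocovariance of $(X_t)$. The accuracy of $\bar X_n=n^{-1}\sum_{t=1}^nX_t$ is governed by
$$\sigma^2=-\gamma_0+2\sum_{k\ge0}\Gamma_k,\qquad \Gamma_k=\gamma_{2k}+\gamma_{2k+1}.\tag{1}$$
Whenever $\sigma^2<\infty$, we have $\sqrt n(\bar X_n-\pi f)\Rightarrow N(0,\sigma^2)$ (Kipnis and Varadhan, 1986). Learning $\sigma^2$ from a single trajectory therefore yields error bars, stopping rules, and the effective sample size $n\gamma_0/\sigma^2$ by which samplers are compared.

Batch means and spectral estimators of $\sigma^2$ have a well-developed theory (Damerdji, 1991; Jones et al., 2006; Flegal and Jones, 2010; Vats et al., 2018). These results take a deterministic batch size, and they assume a rate of mixing or a strong invariance principle. The moment least squares estimator of Berg and Song (2023) is strongly consistent for geometrically ergodic reversible chains.

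Much of practice relies instead on the initial sequence estimators of Geyer (1992), which have no tuning parameter. The monotone version underlies the effective sample size reported by Stan and ArviZ (Carpenter et al., 2017; Vehtari et al., 2021). Geyer proved that his estimators satisfy $\liminf_n\hat\sigma_n^2\ge\sigma^2$ almost surely. Kosorok (2000) and Dai and Jones (2017) obtained multivariate versions of this one-sided bound. Berg and Song (2023) point out that no matching upper bound is known, and Banerjee and Vats (2024) record strong consistency as an open question.

### 1.1 Problem formulation

Define
$$\hat\gamma_k=\frac1n\sum_{t=1}^{n-k}(X_t-\bar X_n)(X_{t+k}-\bar X_n),\qquad \hat\Gamma_k=\hat\gamma_{2k}+\hat\gamma_{2k+1},\qquad m_n=\min\{k\ge0:\hat\Gamma_k\le0\},$$
with $\hat\gamma_k=0$ for $k\ge n$. Geyer's estimators have the form $-\hat\gamma_0+2\sum_{k<m_n}G_k$.

- The *initial positive* estimator $\hat\sigma^2_{\rm pos}$ uses $G_k=\hat\Gamma_k$.
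- The *initial monotone* estimator $\hat\sigma^2_{\rm mon}$ uses $G_k=\min_{i\le k}\hat\Gamma_i$.
- The *initial convex* estimator $\hat\sigma^2_{\rm conv}$ uses the greatest convex minorant of $(\hat\Gamma_0,\dots,\hat\Gamma_{m_n-1},0)$.

The convex minorant is nonnegative and nonincreasing, so $\hat\sigma^2_{\rm conv}\le\hat\sigma^2_{\rm mon}\le\hat\sigma^2_{\rm pos}$. For $0<\theta<1$, we also consider the trimmed estimator $\hat\sigma^2_{{\rm pos},\theta}=-\hat\gamma_0+2\sum_{k<\theta m_n}\hat\Gamma_k$.

There are two obstacles to an upper bound. First, $m_n$ is selected after seeing the whole trajectory, and it is selected so that all retained terms are positive. Second, nothing in the definition prevents $m_n$ from being of order $n$.

Our contributions are as follows. We prove a strong law for batch means that is uniform over batch sizes up to $n/\log^2n$, and we prove that $m_n=O(n^{19/20})$. Both results require only $\sigma^2<\infty$. Together they settle the consistency question in full for $\hat\sigma^2_{\rm mon}$ and $\hat\sigma^2_{\rm conv}$, including unbounded functions of arbitrarily slowly mixing chains. They also cover $\hat\sigma^2_{{\rm pos},\theta}$. For the untrimmed $\hat\sigma^2_{\rm pos}$ we need mild additional conditions, and its fully general case remains open.

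### 1.2 Organization and notation

Section 2 relates initial sequences to batch means. Section 3 states the results, and Section 4 discusses what is left. All proofs are in the appendices.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$, and $\mathcal E(g,g')=\langle g,(I-P)g'\rangle$. The notation $a\lesssim b$ means $a\le Cb$ for a constant $C$. The estimators are unchanged by adding a constant to $f$, so we take $\pi f=0$.

The spectral theorem gives a measure $\mu_f$ on $[-1,1]$ with $\gamma_k=\int\lambda^k\,d\mu_f$. Put
$$\|f\|_-^2=\int\frac{d\mu_f}{1-\lambda}=\sum_{k\ge0}\Gamma_k,\qquad \mathcal H=\{f\in L^2(\pi):\pi f=0,\ \|f\|_-<\infty\}.$$
Then $\sigma^2+\|f\|^2=2\|f\|_-^2$, and $\sigma=\sigma(f)$ is a seminorm on $\mathcal H$.

## 2 Batch Means Approach

### 2.1 Batch sums as a seminorm

Extend $x=(x_1,\dots,x_n)$ by zeros and define
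$$N_{n,b}(x)^2=\frac1{nb}\sum_{t\in\mathbb Z}(x_{t+1}+\dots+x_{t+b})^2 .$$
This makes $N_{n,b}$ a seminorm. The overlapping batch means estimator, with incomplete end batches retained, is the Bartlett estimator
$$\hat\sigma_n^2(b)=N_{n,b}(X-\bar X_n)^2=\hat\gamma_0+2\sum_{k=1}^{b-1}(1-k/b)\hat\gamma_k .$$

### 2.2 Relation to initial sequences

Pairing even and odd lags gives
$$A_n(m):=-\hat\gamma_0+2\sum_{k<m}\Big(1-\frac km\Big)\hat\Gamma_k=\hat\sigma_n^2(2m)+\frac1m\sum_{k<m}\hat\gamma_{2k+1}.\tag{2}$$
The last term is negligible for large $m$. At $m=m_n$, every $\hat\Gamma_k$ in (2) is positive. Triangular weights retain a fixed share of the mass of any nonnegative nonincreasing sequence. Hence the tail of the monotone estimator is controlled by batch means at the random batch size $2m_n$.

**Remark 2.1 (Data-dependent batch sizes).** A union bound over dyadic batch sizes loses a factor that grows with $n$, and our assumptions supply no rate that could absorb it. A forward martingale approximation does not remove the difficulty. Monroe (1976) constructed a martingale whose sums of squared increments along nested partitions are unbounded.

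We use both directions of time. For each amplitude, the number of batches of that amplitude changes with the batch size only at a few *critical* batches. A critical batch identifies the batch size, much as one example identifies a threshold in a sample compression scheme (Littlestone and Warmuth, 1986). We control the batches to its right forward in time, and those to its left backward in time.

## 3 Theoretical Results

### 3.1 Preamble: bounded solutions of the Poisson equation

We begin with a class of functions for which uniformity is elementary.

**Proposition 3.1.** *Let the chain be stationary and ergodic, and let $f=(I-P)g$ with $g$ bounded. Then, almost surely,*
$$\lim_{K\to\infty}\limsup_{n\to\infty}\max_{K\le b\le n/\log^2n}|N_{n,b}(X)-\sigma|=0.\tag{3}$$

This class is dense in $\mathcal H$. Most of the work lies in bounding the approximation error for all batch sizes at once.

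### 3.2 Assumptions and known inequalities

**Assumption 1.** The state space is standard Borel. The chain is aperiodic, positive Harris recurrent and reversible with respect to $\pi$. The function $f\in L^2(\pi)$ is real-valued and not $\pi$-a.e. constant. The initial distribution is arbitrary.

Under Assumption 1, $P^t(z,\cdot)\to\pi$ in total variation for every $z$. The stationary chain is therefore mixing, and $\mu_f$ has no atom at $\pm1$. The sequence $\Gamma_k=\int\lambda^{2k}(1+\lambda)\,d\mu_f$ is nonnegative, convex and decreases to zero. Also $\sigma^2\in(0,\infty]$.

The 3-variation of a sequence $(a_t)$ is $\sup(\sum_i|a_{t_i}-a_{t_{i-1}}|^3)^{1/3}$, taken over increasing sequences of times. Besides textbook martingale and ergodic theorems, we use three known results.

- **(K1)** (Lépingle, 1976.) The 3-variation $V$ of a martingale with differences $d_t$ satisfies $\mathbb EV^6\le C\,\mathbb E(\sum_td_t^2)^3$, with $C$ universal.
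- **(K2)** (Jones, Kaufman, Rosenblatt and Wierdl, 1998.) The running averages of an integrable stationary sequence have finite 3-variation almost surely.
- **(K3)** (Esseen, 1966.) For a random vector $\xi\in\mathbb R^3$ and $r>0$,
$$\mathbb P(|\xi|_\infty\le r)\le Cr^3\int_{|w|_\infty\le1/r}|\mathbb Ee^{iw^T\xi}|\,dw .$$

### 3.3 Convergence of the estimators

**Theorem 3.2.** *Under Assumption 1, if $\sigma^2<\infty$, then almost surely*
$$\lim_{K\to\infty}\limsup_{n\to\infty}\max_{K\le b\le n/\log^2n}|\hat\sigma_n^2(b)-\sigma^2|=0 .$$

In particular, any data-driven batch size $\hat b_n$ with $\hat b_n\to\infty$ and $\hat b_n\le n/\log^2n$ almost surely gives a strongly consistent estimator.

**Theorem 3.3.** *Under Assumption 1, if $\sigma^2<\infty$, then $m_n=O(n^{19/20})$ almost surely.*

We have not optimized the exponent. The next theorem is the main result.

**Theorem 3.4.** *Under Assumption 1, for every $0<\theta<1$, almost surely*
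$$\hat\sigma^2_{\rm mon}\to\sigma^2,\qquad\hat\sigma^2_{\rm conv}\to\sigma^2,\qquad\hat\sigma^2_{{\rm pos},\theta}\to\sigma^2 .$$
*This includes the case $\sigma^2=\infty$.*

**Theorem 3.5.** *Under Assumption 1, suppose that $f\in L^p(\pi)$ for some $p>2$ and that $\sum_{k\ge\ell}\Gamma_k=O((\log\ell)^{-3})$. Then $\hat\sigma^2_{\rm pos}\to\sigma^2$ almost surely.*

The tail condition holds, for example, whenever $\gamma_k=O(k^{-1-\delta})$ for some $\delta>0$.

### 3.4 Confidence intervals and stopping rule

Let $\hat\sigma_n$ be the square root of the positive part of any estimator in Theorem 3.4. Let $z$ be the $1-q/2$ quantile of $N(0,1)$. Following Glynn and Whitt (1992), stop the simulation at
$$n(\epsilon)=\min\{n\ge2:z\hat\sigma_n/\sqrt n+1/n\le\epsilon\}.$$

**Corollary 3.6.** *Under Assumption 1, if $\sigma^2<\infty$, then $\mathbb P(|\bar X_{n(\epsilon)}-\pi f|\le\epsilon)\to1-q$ as $\epsilon\to0$.*

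## 4 Conclusion and Future Work

The initial monotone and convex estimators are strongly consistent for all reversible Harris ergodic chains and all square integrable functions. For the initial positive estimator, any inconsistency would have to come from a vanishing fraction of its last lags, in an example that violates the conditions of Theorem 3.5. We do not know whether such an example exists. It would also be useful to treat the multivariate estimators, and the multi-chain and rank-normalized modifications used in software.

## Appendix A: Technical Lemmas

Until Section D.2, the chain is stationary and indexed by $\mathbb Z$, and $f\in\mathcal H$. Let $\mathcal F_t=\sigma(Z_s:s\le t)$ and $\mathcal G_t=\sigma(Z_s:s\ge t)$. Define the symmetrized partial sums by
$$S_0=0,\qquad S_t-S_{t-1}=(X_{t-1}+X_t)/2 .$$
Let $\mathcal H_0$ consist of the functions $(I-P)g$ where $g$ takes finitely many values, all rational.

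The first lemma is the forward–backward decomposition of Lyons and Zheng (1988), built from the martingale of Kipnis and Varadhan (1986).

**Lemma A.1.** *The set $\mathcal H_0$ is dense in $\mathcal H$. For each $f\in\mathcal H$ there is a function $d$ such that $D_t=d(Z_{t-1},Z_t)$ and $D_t^*=d(Z_t,Z_{t-1})$ satisfy*
$$\mathbb E(D_t|\mathcal F_{t-1})=\mathbb E(D_t^*|\mathcal G_t)=0,\qquad \mathbb ED_t^2=\sigma^2,\qquad S_t-S_{t-1}=(D_t+D_t^*)/2 .$$

*Proof.* Spectral truncation away from $\lambda=1$ shows that $(I-P)L^2(\pi)$ is dense in $\mathcal H$. Since $\|(I-P)g\|_-^2=\mathcal E(g,g)\le2\|g\|^2$, so is $\mathcal H_0$.

For $f=(I-P)g$, take $d(x,y)=g(y)-Pg(x)$. Then $d(x,y)+d(y,x)=f(x)+f(y)$, and $\mathbb ED_t^2=\|g\|^2-\|Pg\|^2=\sigma^2\le2\|f\|_-^2$. The linear map $f\mapsto d$ extends to $\mathcal H$ by continuity. ∎

The next lemma holds conditionally on the starting state. Its use of mutual energies of level-set potentials is in the spirit of Hansson's (1979) proof of the capacitary strong-type inequality.

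**Lemma A.2.** *There is a function $v\ge0$ with $\pi v\le C\|f\|_-^2$, where $C$ is universal, such that for $\pi$-a.e. $z$ and every bounded stopping time $\tau$,*
$$\mathbb E_zS_\tau^2\le\mathbb E_z\sum_{0\le t<\tau}v(Z_t).$$

*Proof.* **Step 1: A supermartingale.** Let $g$ be bounded and integer-valued, and let $r$ range over the integers in $[\min g,\max g]$. Let $V_r$ be the bounded solution of
$$V_r=1\{g>r\}\max(g-r,PV_r)$$
obtained by monotone iteration from zero. Put $v_r=1\{g\le r\}PV_r$, so that $PV_r\le V_r+v_r$.

For $a=g(z)$, the function $\sum_{r\ge a}V_r$ vanishes at $z$ and is everywhere at least $(g-a)_+^2/2$. Optional stopping gives
$$\mathbb E_z\big(g(Z_\tau)-g(z)\big)_+^2\le2\,\mathbb E_z\sum_{t<\tau}\sum_rv_r(Z_t).\tag{4}$$

**Step 2: Bound $p=\sum_rp_r$, where $p_r=\pi v_r$.** Let $A_r=\{g\le r\}$ and $K_r=\{g>r,\ V_r=g-r\}$. Let $w_r(z)$ be the probability of hitting $A_r$ before $K_r$, counting time zero. Then
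$$(I-P)w_r=\alpha_r-\beta_r,\qquad\alpha_r=1_{A_r}(1-Pw_r)\ge0,\qquad\beta_r=1_{K_r}Pw_r\ge0,$$
and $\pi\alpha_r=\pi\beta_r$.

The function $(I-P)V_r$ equals $-v_r$ on $A_r$ and vanishes off $A_r\cup K_r$. Computing the symmetric form $\mathcal E(w_r,V_r)$ in both orders gives
$$p_r=\langle\beta_r,g-r\rangle .$$
Consequently $\mathcal E(w_r,g)=\langle\alpha_r-\beta_r,g-r\rangle\le-p_r$.

For $s\ge r$ we have $w_s=1$ on $A_s\supset A_r$. Hence
$$0\le\mathcal E(w_r,w_s)=\langle\beta_r,1-w_s\rangle\le\langle\beta_r,1\{g>s\}\rangle .$$
The right side sums over $s\ge r$ to $p_r$. Thus $w=\sum_rw_r$ satisfies $\mathcal E(w,w)\le2p$, and
$$p\le-\mathcal E(w,g)\le\sqrt{2p\,\mathcal E(g,g)} .$$
Therefore $p\le2\mathcal E(g,g)$. The same argument applies to $-g$, and by scaling to every $g$ with finitely many rational values.

**Step 3: Conclusion.** For $f=(I-P)g\in\mathcal H_0$,
$$S_\tau=\sum_{t=1}^\tau D_t+g(Z_0)-g(Z_\tau)+(X_\tau-X_0)/2 .$$
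The martingale has conditional variance $Pg^2-(Pg)^2$, whose mean under $\pi$ is $\sigma^2$. The middle difference is handled by (4) for $\pm g$. Finally,
$$\mathbb E_z(X_\tau-X_0)^2\le2\,\mathbb E_z\sum_{t<\tau}(f^2+Pf^2)(Z_t).$$
This proves the lemma on $\mathcal H_0$.

A general $f\ne0$ is a sum $\sum_kf_k$ of nonzero elements of $\mathcal H_0$, where $a_k=\|f_k\|_-$ satisfies $\sum_ka_k\le2\|f\|_-$. The sum converges $\pi$-a.e. Let $v^{(k)}$ correspond to $f_k$. By Cauchy–Schwarz, $v=(\sum_ka_k)\sum_kv^{(k)}/a_k$ has the required properties. ∎

Define
$$e_t=v(Z_{t-1})+v(Z_t)+D_t^2+D_t^{*2}.$$
Then $\mathbb Ee_t\le C\|f\|_-^2$ and $(S_t-S_{t-1})^2\le e_t$. For an interval $B=(a,c]$, put
$$e(B)=\sum_{a<t\le c}e_t,\qquad{\rm osc}(B)=\max_{a\le s,t\le c}|S_t-S_s|,$$
and let $V(B)$ be the 3-variation of $S$ on $[a,c]$.

A *block* of scale $j\ge0$ is an interval $(i2^j,(i+1)2^j]$. Let $\mathcal D_{j,J}$ be the set of blocks of scale $j$ inside $(0,2^J]$. Put $j_J=\lfloor J-\log_2J\rfloor$ and $\mathcal T_J=\mathcal D_{j_J,J}$. Thus $\mathcal T_J$ has fewer than $2J$ blocks, each of length at most $2^J/J$.

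**Lemma A.3.** *Almost surely, $\sum_{J\ge1}\sum_{T\in\mathcal T_J}2^{-3J}\big(e(T)^3+V(T)^6\big)<\infty$.*

*Proof.* **Step 1: The terms $e(T)$.** Let $\bar e_t=e((0,t])/t$ and $\bar e_0=0$. For $T=(a,c]$,
$$e(T)=(c-a)\bar e_c+a(\bar e_c-\bar e_a).$$
The first terms contribute at most a constant times $\sup_t\bar e_t^{\,3}\sum_JJ^{-2}$.

If $a>0$, then $T\subset(2^{i-1},2^i]$ for some $i\le J$. Let $\nu_i$ be the 3-variation of $\bar e$ on $[2^{i-1},2^i]$. The second terms contribute at most a constant times
$$\sum_J\sum_{i\le J}8^{i-J}\nu_i^3\lesssim\sum_i\nu_i^3,$$
which is finite by (K2).

**Step 2: The terms $V(T)$.** By Lemma A.1, it suffices to treat the partial sums of $D$ and of $D^*$. Let
$$D_t'=D_t1\{D_t^2\le t\}-\mathbb E(D_t1\{D_t^2\le t\}|\mathcal F_{t-1}).$$
Then $|D_t'|\le2\sqrt t$ and $\mathbb E\sum_tt^{-1/2}|D_t-D_t'|\le4\sigma^2$. Hence $\sum_J2^{-J/2}\sum_{t\le2^J}|D_t-D_t'|<\infty$, and we may replace $D$ by $D'$. Together with Step 1, this also gives
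$$\Lambda:=\sum_J\sum_{T\in\mathcal T_J}\Big(2^{-J}\sum_{t\in T}D_t'^2\Big)^3<\infty\quad\text{a.s.}$$

Fix $J_1$ and $y>0$. Let $\Lambda_s$ be this sum restricted to $J\le J_1$ and $t\le s$. Let $\tau$ be the first $s$ with $\Lambda_s>y$, capped at $2^{J_1}$. Since $\sum_{J:2^J\ge t}(4t/2^J)^3\le C$, the triangle inequality in $\ell^3$ gives $\Lambda_\tau\lesssim y+1$.

Apply (K1) on each $T$ to the martingale stopped at $\tau$. Writing $V'(T)$ for the 3-variation associated with $D'$, we obtain
$$\mathbb E\Big[1\{\Lambda\le y\}\sum_{J\le J_1}\sum_{T\in\mathcal T_J}2^{-3J}V'(T)^6\Big]\lesssim y+1 .$$
Let $J_1\to\infty$ and then $y\to\infty$. For $D^*$, center with respect to $\mathcal G_t$ and run the same argument from time $2^{J_1}$ down to $0$. ∎

## Appendix B: A Bound for All Batch Sizes

Put $\eta=2^{-10}$. For $h\in2^{\mathbb Z}$, define
$$u_h(B)=1\{{\rm osc}(B)\ge h,\ e(B)<\eta h^2\}-\tfrac1{32}1\{{\rm osc}(B)\ge h/4\}.$$
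The following is a good-$\lambda$ inequality in the sense of Burkholder and Gundy (1970), valid in both directions of time.

**Lemma B.1.** *For $B=(a,c]$, we have $\mathbb E(e^{u_h(B)}|\mathcal F_a)\le1$ and $\mathbb E(e^{u_h(B)}|\mathcal G_c)\le1$. Moreover,*
$${\rm osc}(B)^2\le8e(B)/\eta+6\sum_hh^2u_h(B).\tag{5}$$

*Proof.* Let $\tau_0$ be the first $t\le c$ with ${\rm osc}((a,t])\ge h/4$. If there is none, then $u_h(B)=0$. Otherwise, let $\tau$ be the first $t\ge\tau_0$ at which
$$|S_t-S_{\tau_0}|\ge h/4,\qquad\text{or}\qquad\sum_{s=\tau_0}^tv(Z_s)\ge\eta h^2,\qquad\text{or}\qquad t=c .$$

Let $E=\{{\rm osc}(B)\ge h,\ e(B)<\eta h^2\}$. On $E$, every increment in $B$ is at most $h/4$ in absolute value, so ${\rm osc}((a,\tau_0])\le h/2$. The path must then move at least $h/4$ away from $S_{\tau_0}$ by time $c$, and the second stopping condition cannot intervene. Thus $|S_\tau-S_{\tau_0}|\ge h/4$ on $E$.

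Lemma A.2 and the strong Markov property give $\mathbb P(E|\mathcal F_{\tau_0})\le16\eta$. Hence
$$\mathbb E(e^{u_h(B)}|\mathcal F_{\tau_0})\le e^{-1/32}(1+32\eta)\le1 .$$
The backward inequality follows because the law of the chain, ${\rm osc}(B)$ and $e(B)$ are all invariant under time reversal.

For (5), let $G(x)=\sum_hh^21\{x\ge h\}$. Then $x^2/3\le G(x)\le4x^2/3$ and $G(4x)=16G(x)$. With $x={\rm osc}(B)$,
$$1\{x\ge h\}\le u_h(B)+\tfrac1{32}1\{4x\ge h\}+1\{e(B)\ge\eta h^2\}.$$
Multiplying by $h^2$ and summing gives $G(x)/2\le\sum_hh^2u_h(B)+4e(B)/(3\eta)$. ∎

**Lemma B.2.** *With a universal constant $C$, almost surely*
$$\limsup_{J\to\infty}2^{-J}\max_{j\le j_J}\sum_{B\in\mathcal D_{j,J}}{\rm osc}(B)^2\le C\|f\|_-^2 .$$

*Proof.* Write $U_{h,j,J}=\sum_{B\in\mathcal D_{j,J}}u_h(B)$. By (5) and the ergodic theorem for $e_t$, it suffices to show that
$$\sum_hh^2\max_{j\le j_J}(U_{h,j,J})_+=o(2^J).\tag{6}$$

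**Step 1: Critical blocks.** Call a block $B$ *$h$-critical* if $u_h(B)$ differs from the sum of $u_h$ over its two halves. For a block of scale zero, that sum is taken to be zero. Criticality depends only on the path over $B$, including its endpoints.

The function $u_h$ is a linear combination of the indicators of three properties:
$$\{{\rm osc}\ge h\text{ or }e\ge\eta h^2\},\qquad\{e\ge\eta h^2\},\qquad\{{\rm osc}\ge h/4\}.$$
Each is inherited by larger blocks. If $B$ is critical, then for one of these properties, either $B$ is a minimal block with the property or both halves of $B$ have it.

Inside $T\in\mathcal T_J$, blocks of the second kind are no more numerous than minimal blocks, since they are the branching nodes and the leaves of a tree, respectively. Minimal blocks for a given property are disjoint. Each has ${\rm osc}\ge h/4$ or $e\ge\eta h^2$.

Put $\rho(T)=16V(T)^2+e(T)/\eta$. The number of $h$-critical blocks inside $T$ is then at most
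$$12\,(\rho(T)/h^2)^{3/2}\,1\{h^2\le\rho(T)\}.\tag{7}$$

Consider triples $(J,h,B)$ with $B\in\mathcal D_{j,J}$ and $j\le j_J$. Call a triple critical if $B$ is $h$-critical. Give each triple the weight
$$\exp(-2^{J/2}/h)\le720\,h^62^{-3J}.$$
By (7), the total weight $W(J_0)$ of critical triples with $J\ge J_0$ satisfies
$$W(J_0)\lesssim\sum_{J\ge J_0}\sum_{T\in\mathcal T_J}2^{-3J}\rho(T)^3 .$$
Lemma A.3 gives $W(J_0)\to0$ almost surely.

**Step 2: The two sides of a critical block.** For a triple with $B=(a,c]\in\mathcal D_{j,J}$, let $R^+$ and $R^-$ be the sums of $u_h$ over the blocks of $\mathcal D_{j,J}$ to the right and to the left of $B$. Lemma B.1 gives
$$\mathbb E(e^{R^+}|\mathcal F_c)\le1,\qquad\mathbb E(e^{R^-}|\mathcal G_a)\le1 .$$
So the respective conditional probabilities of $R^\pm>2^{J/2}/h$ are at most the weight of the triple.

Fix $\delta>0$ and a finite family of triples with $J\ge J_0$. Order them by increasing right endpoint, breaking ties deterministically. *Keep* a triple if it is critical and the total weight of critical triples up to and including it is at most $\delta$. This decision is $\mathcal F_c$-measurable. The probability that some kept triple has $R^+>2^{J/2}/h$ is therefore at most the expected kept weight, which is at most $\delta$.

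The same holds for $R^-$ if we order by decreasing left endpoint. On $\{W(J_0)\le\delta\}$, every critical triple is kept in both orders. Letting the finite family increase,
$$\mathbb P\big(\max(R^+,R^-)>2^{J/2}/h\text{ for some critical triple with }J\ge J_0\big)\le2\delta+\mathbb P(W(J_0)>\delta).$$
Let $J_0\to\infty$ and then $\delta\to0$. Almost surely, for all large $J$, every critical triple has $R^\pm\le2^{J/2}/h$.

**Step 3: Conclusion.** Take such a $J$. If scale $j$ has no $h$-critical block, then $U_{h,j,J}=U_{h,j-1,J}$, where $U_{h,-1,J}=0$. Every nonzero $U_{h,j,J}$ therefore equals $R^-+u_h(B)+R^+$ for some critical triple. This is at most $1+2\cdot2^{J/2}/h$.

By (7), critical triples have $h\le h_J:=\max_{T\in\mathcal T_J}\rho(T)^{1/2}$. By Lemma A.3, $h_J=o(2^{J/2})$. The left side of (6) is thus $O(h_J^2+2^{J/2}h_J)=o(2^J)$. ∎

**Lemma B.3.** *With a universal constant $C$, almost surely*
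$$\limsup_n\max_{b\le n/\log^2n}N_{n,b}(X)\le C\|f\|_-,\qquad\max_{t\le n}(X_1+\dots+X_t)^2=O(n\log n).$$

*Proof.* We have $X_{a+1}+\dots+X_c=S_c-S_a+(X_c-X_a)/2$. Choose $J$ and $j$ with $2^{J-1}<n\le2^J$ and $2^{j-1}<b\le2^j$. For large $n$, $j\le j_J$.

A window of length $b$ meets at most two blocks of scale $j$, and each block meets at most $3b$ windows. Hence
$$nN_{n,b}(X)^2\lesssim\sum_{B\in\mathcal D_{j,J}}{\rm osc}(B)^2+\sum_{t=0}^nX_t^2 .$$
Lemma B.2 gives the first claim. It also gives the second, because $\max_{t\le n}S_t^2\le2J\sum_{T\in\mathcal T_J}{\rm osc}(T)^2$. ∎

Expanding $\hat\gamma_k$ and using the second claim yields, almost surely,
$$\max_{k<n}\Big|n\hat\gamma_k-\sum_{t=1}^{n-k}X_tX_{t+k}\Big|\le\frac4n\max_{t\le n}(X_1+\dots+X_t)^2=O(\log n).\tag{8}$$

## Appendix C: Fluctuations at Long Lags

**Lemma C.1.** *There is an integer $\ell$ such that, with $b_n=\ell\lfloor n^{19/20}\rfloor$, we have $\sum_{k\le2b_n+2}|\hat\Gamma_k|\to\infty$ almost surely.*

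*Proof.* **Step 1: Conditional independence.** The law of $(Z_0,Z_r,Z_{2r})$ converges to $\pi^{\otimes3}$ in total variation. Since $f$ is not constant, $X_r$ is not a function of $(Z_0,Z_{2r})$ for large $r$. Fix such an $r$ and put $\ell=2r$.

Let $x_u=(X_{u\ell+s})_{0<s<\ell}$. Let $\Delta_u$ be the difference of two independent draws from the conditional law of $x_u$ given $(Z_{u\ell},Z_{(u+1)\ell})$. Then $\mathbb P(\Delta_u\ne0)>0$.

Write $b=b_n=U\ell$ and $\mathcal A=\sigma(Z_t:t\in\ell\mathbb Z\text{ or }t\ge b)$. Given $\mathcal A$, the vectors $x_0,\dots,x_{U-1}$ are independent, with the conditional laws just described.

Let $c_k$ be $n\hat\Gamma_k$ computed without centering. Define the $(\ell-1)\times3$ matrix
$$H_t=(X_{t+s+2i}+X_{t+s+2i+1})_{0<s<\ell,\ 0\le i\le2}.$$
For large $n$ and $b<k\le2b$,
$$\xi_k:=(c_k,c_{k+1},c_{k+2})^T=\sum_{u<U}H_{u\ell+2k}^Tx_u+(\text{an }\mathcal A\text{-measurable vector}).\tag{9}$$
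The matrices in (9) are $\mathcal A$-measurable.

**Step 2: Nondegeneracy.** For a constant $L$, put
$$\bar H_t=H_t1\{\|H_t\|_{\rm op}\le L\},\qquad C_u=\mathbb E\big(\Delta_u\Delta_u^T1\{|\Delta_u|\le L\}\,\big|\,Z_{u\ell},Z_{(u+1)\ell}\big),$$
$$G_k=\sum_{u<U}\bar H_{u\ell+2k}^TC_u\bar H_{u\ell+2k},\qquad\bar G=\mathbb E\big[\bar H_0^T(\mathbb EC_0)\bar H_0\big].$$

For nonzero vectors $a$ and $w$, the variable $a^TH_0w$ is a linear combination of the $X_t$. Its coefficients are those of the nonzero polynomial $(1+z)(\sum_sa_sz^s)(\sum_iw_iz^{2i})$. The spectral measure of $(X_t)$ on the circle is nonzero, and it has no atoms because $\gamma_k\to0$. Hence $\mathbb E(a^TH_0w)^2>0$.

For some $a\ne0$, we have $\mathbb EC_0\succeq aa^T$ for all large $L$. By monotone convergence, we can fix $L$ and $\kappa>0$ with $\bar G\succeq2\kappa I$.

We claim that, almost surely,
$$b^{-1}\sum_{b<k\le2b}\|G_k/U-\bar G\|_{\rm op}\to0.\tag{10}$$
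Each entry of $G_k$ is a finite sum of terms $\sum_u\alpha_u\phi_{u\ell+2k}$. Here $\alpha_u$ is an entry of $C_u$, and $\phi_t$ is a product of two entries of $\bar H_t$. Both sequences are bounded and stationary. Since $U^{-1}\sum_u\alpha_u\to\mathbb E\alpha_0$, it suffices to treat centered $\phi$.

Split the indices $u$ into consecutive groups of size $R$. For each group,
$$\frac1b\sum_k\Big(\frac1R\sum_u\alpha_u\phi_{u\ell+2k}\Big)^2\lesssim\frac1{R^2}\sum_{u,u'}\Big|\frac1b\sum_k\phi_{u\ell+2k}\phi_{u'\ell+2k}\Big|.$$
Each inner sum on the right is a difference of two ergodic sums of length $O(b)$, taken along even or odd times. The right side therefore converges, uniformly over groups, to $R^{-2}\sum_{u,u'<R}|\mathbb E\phi_{u\ell}\phi_{u'\ell}|$. By mixing, this tends to zero as $R\to\infty$. The incomplete group contributes $O(R/U)$. This proves (10).

Call $k$ *good* if $G_k\succeq\kappa UI$, which is an $\mathcal A$-measurable event. By (10), eventually at least $b/2$ values of $k$ are good.

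**Step 3: Anti-concentration.** We have $\cos x\le1-x^2/3$ for $|x|\le1$. So for $|w|\le L^{-2}$, (9) gives
$$|\mathbb E(e^{iw^T\xi_k}|\mathcal A)|^2=\prod_{u<U}\mathbb E\big(\cos(\Delta_u^TH_{u\ell+2k}w)\,\big|\,\mathcal A\big)\le\exp(-w^TG_kw/3).$$
By (K3),
$$\mathbb P(k\text{ is good and }|\xi_k|_\infty\le n^{1/10})\lesssim n^{3/10}U^{-3/2}\lesssim n^{-9/8}.$$
By Markov's inequality and Borel–Cantelli, eventually fewer than $b/4$ values of $k$ have both properties. Hence at least $b/4$ values satisfy $|\xi_k|_\infty>n^{1/10}$. With (8), this gives
$$\sum_{k\le2b+2}|\hat\Gamma_k|\gtrsim b\,n^{-9/10}\gtrsim n^{1/20}.\qquad∎$$

## Appendix D: Proof of Main Theorems

### D.1 Proof of Proposition 3.1 and Theorem 3.2

We replace batch sums by martingale batch sums and bound the remainder by Cauchy–Schwarz, here in the form of the triangle inequality for $N_{n,b}$. This step is standard for deterministic batch schedules; see Wu (2009) and Zhu, Chen and Wu (2023).

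Let $f=(I-P)g$ with $g$ bounded. Then $X_t=D_t+Pg(Z_{t-1})-Pg(Z_t)$, so $N_{n,b}(X-D)\lesssim b^{-1/2}$. Also,
$$N_{n,b}(D)^2=\frac1n\sum_{t=1}^nD_t^2+\frac2{nb}\sum_{r<b}L_{n,r},\qquad L_{n,r}=\sum_{t=1}^nD_t\sum_{k=1}^{\min(r,t-1)}D_{t-k}.$$
The first term tends to $\sigma^2$. Since $D_t$ is bounded, Doob's inequality gives $\mathbb E\max_{n\le2^J}L_{n,r}^2\lesssim2^Jr$.

The maximum absolute value of the second term over $2^{J-1}<n\le2^J$ and $2^{j-1}<b\le2^j$ thus has $L^2$ norm $O(2^{(j-J)/2})$. Summing over $2^j\lesssim2^J/J^2$ gives $L^2$ norm $O(1/J)$, which is square summable. This proves Proposition 3.1.

For general $f\in\mathcal H$, write $f=f_0+f_1$ with $f_0\in\mathcal H_0$. Apply Proposition 3.1 to $f_0$ and Lemma B.3 to $f_1$. Since $|\sigma(f)-\sigma(f_0)|\le\sqrt2\|f_1\|_-$, the left side of (3) is at most $C\|f_1\|_-$. This can be made arbitrarily small, so (3) holds for $f$.

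Finally, centering changes $N_{n,b}$ by at most $\sqrt b\,|\bar X_n|$, which is $O((\log n)^{-1/2})$ by Lemma B.3. This proves Theorem 3.2 for the stationary chain. ∎

### D.2 Arbitrary initial distributions

Under stationarity, almost surely $\bar X_n\to0$, $\sum_{t\le n}|X_t|=O(n)$, and $\hat\gamma_k\to\gamma_k$ for every $k$. On this event, altering finitely many $X_t$ changes the vector $X-\bar X_n$ by $O(1)$ in $\ell^1$. The effects are as follows.

- The quantity $\hat\sigma_n(b)$ changes by $O(n^{-1/2})$, uniformly in $b$.
- The sequence $(\hat\gamma_k)$ changes by $O(1)$ in $\ell^1$.
- Sums of $\hat\gamma_k$ over intervals of lags change by $o(1)$, uniformly over intervals.

The conjunction of these laws of large numbers with the conclusion of Theorem 3.2, Lemma C.1, or (12) below is therefore a tail event. By convergence in total variation, a tail event has the same probability under every initial distribution. The remaining deductions from these statements are deterministic.

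### D.3 Proof of Theorems 3.3 and 3.4

Suppose first that $\sigma^2<\infty$. Write $\hat\gamma_k=\int\cos(k\omega)\,dF_n(\omega)$, where $F_n$ is the periodogram measure. Since $\hat\gamma_k\to\gamma_k$ for every $k$, $F_n$ converges weakly to the atomless spectral measure $F$ of $(X_t)$. For $m\ge K$,
$$\Big|\frac1m\sum_{k<m}\hat\gamma_{2k+1}\Big|=\Big|\int\frac{\sin2m\omega}{2m\sin\omega}\,dF_n\Big|\le\int\min\Big(1,\frac1{2K|\sin\omega|}\Big)dF_n .$$
The right side tends to zero as $n\to\infty$ and then $K\to\infty$. By (2) and Theorem 3.2, almost surely,
$$A_n(m)\to\sigma^2\quad\text{along every sequence with }m\to\infty\text{ and }2m\le n/\log^2n.\tag{11}$$

**The truncation lag.** If $m_n\ge4b_n+4$, positivity gives
$$\sum_{k\le2b_n+2}|\hat\Gamma_k|\le A_n(4b_n+4)+\hat\gamma_0 .$$
The right side is bounded by (11), while the left side diverges by Lemma C.1. So $m_n<4b_n+4$ eventually. This proves Theorem 3.3.

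**Upper bounds.** Along a subsequence on which $m_n$ is bounded, $\limsup\hat\sigma^2_{\rm pos}\le\sigma^2$, because $\hat\Gamma_k\to\Gamma_k\ge0$. It remains to consider subsequences with $m_n\to\infty$. Along these, (11) and Theorem 3.3 give, for fixed $K$,
$$R_{n,K}:=\sum_{K\le k<m_n}(1-k/m_n)\hat\Gamma_k\to\sum_{k\ge K}\Gamma_k .$$

Let $G_k=\min_{i\le k}\hat\Gamma_i$. Both $G_k$ and $1-k/m_n$ are nonincreasing. Once $m_n\ge2K$, the average of the latter over $K\le k<m_n$ is at least $1/4$. Chebyshev's sum inequality and positivity give
$$\sum_{K\le k<m_n}G_k\le4R_{n,K},\qquad\sum_{K\le k<\theta m_n}\hat\Gamma_k\le\frac{R_{n,K}}{1-\theta}.$$
The terms with $k<K$ sum to at most $\sum_{k<K}\Gamma_k+o(1)$. Letting $K\to\infty$, the upper limits of $\hat\sigma^2_{\rm mon}$ and $\hat\sigma^2_{{\rm pos},\theta}$ are at most $\sigma^2$. The same follows for $\hat\sigma^2_{\rm conv}\le\hat\sigma^2_{\rm mon}$.

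**Lower bounds.** This direction is due to Geyer (1992). We include a proof that allows $\sigma^2=\infty$. For $\delta>0$, the sequence $(\Gamma_k-\delta)_+$ is convex and finitely supported. For large $n$, its support lies in $[0,m_n)$, and it is at most $\hat\Gamma_k$ for all $k<m_n$. It therefore lies below the greatest convex minorant. Letting $\delta\to0$ gives $\liminf\hat\sigma^2_{\rm conv}\ge\sigma^2$.

For the trimmed estimator there are two cases. If all $\Gamma_k$ are positive, then $m_n\to\infty$ and the lower bound is immediate. Otherwise $\mu_f$ is concentrated at zero, so $\Gamma_0>0=\Gamma_1=\Gamma_2=\cdots$, and the term $k=0$ suffices. ∎

### D.4 Proof of Theorem 3.5

By Theorem 3.3 and the subsequence argument above, it suffices to prove for the stationary chain that, almost surely,
$$\lim_{K\to\infty}\limsup_n\max_{I\subset[K,n^{24/25}]}\Big|\sum_{k\in I}\hat\gamma_k\Big|=0,\tag{12}$$
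where $I$ ranges over integer intervals. Put
$$C_I(x,y)=n^{-1}\sum_{k\in I}\sum_{k<t\le n}x_{t-k}y_t .$$
By (8), we may replace the sum in (12) by $C_I(X,X)$.

**Step 1: A bilinear bound.** The quantity $N_{n,b}^2$ is the integral of the periodogram against the Fejér kernel of order $b$. This kernel is at least $4b/\pi^2$ on $|\omega|\le\pi/b$. Also, $|\sum_{k\in I}e^{ik\omega}|\le\min(|I|,\pi/|\omega|)$. Parseval's identity and Cauchy–Schwarz therefore give
$$|C_I(x,y)|\lesssim\sum_{2^j\le|I|}N_{n,2^j}(x)\,N_{n,2^j}(y).\tag{13}$$

For a stationary sequence $x$, let
$$Q_{t,b}=b^{-1}\max_{t-b\le a<c\le t}(x_{a+1}+\dots+x_c)^2,\qquad\kappa(x)^2=\sup_b\mathbb EQ_{0,b}.$$
Then $\kappa$ is a seminorm, and $N_{n,b}(x)^2\le n^{-1}\sum_{t=1}^{2n}Q_{t,b}$ for $b\le n$. The maximal ergodic theorem shows that, except on an event of probability $O(i^{-2})$,
$$\sup_n\sum_{j\le2^{i+1},\ 2^j\le n}N_{n,2^j}(x)^2\le i^22^i\kappa(x)^2.\tag{14}$$

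**Step 2: Approximation.** We may assume $p\le4$. For each large $i$, put
$$L_i=2^{2^i},\qquad u=L_i^{1/500},\qquad\ell=\lceil u^{(p-2)/4}\rceil,\qquad f_i=f1\{|f|\le u\},$$
and let $y_t=f_i(Z_t)-P^\ell f_i(Z_{t-\ell})$.

The difference $X_t-y_t$ equals $P^\ell f(Z_{t-\ell})$ plus a sum of $\ell$ shifted martingale difference sequences, each of norm at most $\|f-f_i\|\lesssim u^{-(p-2)/2}$. Also $\|P^\ell f\|_-^2=\sum_{k\ge\ell}\Gamma_k$. Lemma A.1 and Doob's inequality give $\kappa(X)\lesssim1$ and
$$\kappa(X-y)\lesssim(\log\ell)^{-3/2}+\ell u^{-(p-2)/2}\lesssim2^{-3i/2}.$$
Combine (13), (14) and Borel–Cantelli. Almost surely, for all large $i$, all $n$, and all intervals $I\subset[L_i,L_{i+1})\cap[1,n^{24/25}]$,
$$|C_I(X,X)-C_I(y,y)|\lesssim i^22^{-i/2}.\tag{15}$$

**Step 3: The approximating sequence.** We have $|y_t|\le2u$, $\mathbb E(y_t|\mathcal F_{t-\ell})=0$ and $\ell\le L_i$. Split the sums over $k$ and over $t$ into residue classes modulo $\ell$. For every $q\ge2$ and every nonempty $I$ as above, two applications of Burkholder's inequality give
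$$\big(\mathbb E|C_I(y,y)|^q\big)^{1/q}\le C_q\,\ell u^2\sqrt{|I|/n}\lesssim n^{-7/500}.$$
There are at most $n^2$ such intervals over all $i$. Taking $q$ large, almost surely all of them eventually satisfy $|C_I(y,y)|\le n^{-1/100}$.

An interval in $[L_{i_0},n^{24/25}]$ splits into $O(\log\log n)$ such pieces, at most one for each $i\ge i_0$. By (15), the upper limit in (12) with $K=L_{i_0}$ is $O(\sum_{i\ge i_0}i^22^{-i/2})$. This tends to zero as $i_0\to\infty$. ∎

### D.5 Proof of Corollary 3.6

Since $n(\epsilon)\ge1/\epsilon$, Theorem 3.4 implies $\epsilon^2n(\epsilon)\to z^2\sigma^2$ almost surely. The functional central limit theorem of Kipnis and Varadhan (1986) holds under stationarity, and it extends to every initial distribution by convergence in total variation. A random time change then gives $(\bar X_{n(\epsilon)}-\pi f)/\epsilon\Rightarrow N(0,z^{-2})$. ∎
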